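\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tri}[3]{\langle #1,#2\,|\,#3\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Faces of semi-elementary imsets and the stable conditional independence implications among four variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which linear inequalities among conditional mutual informations can be proved by imsets. All random variables take finitely many values, with no bound on their number. On the face of a semi-elementary imset $u_{\tri{A}{B}{C}}$, we show that non-negativity and the two-by-two basic relations imply every valid inequality if and only if $|A|=1$, $|B|=1$ or $|A|=|B|=2$. We then determine all stable conditional independence implications among four variables. An implication is stable if the information in its conclusion is bounded by a constant times the information in its premises. We prove that every such implication follows from the elementary imsets and the Zhang--Yeung inequality. Thus all other information inequalities on four variables can only improve the constants. The proofs use distributions built from set disjointness and from Ruzsa--Szemer\'edi graphs.
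\end{abstract}

\section{Introduction}

Studen\'y's imsets \cite{stu05} turn reasoning about conditional independence into linear algebra. In this paper we ask how much is lost in that translation, when conditional independence is measured by conditional mutual information.

Let $N$ be a finite set of random variables. Each takes finitely many values, and we put no bound on their number. We write $AB$ for $A\cup B$ and $1_S$ for the unit vector indexed by $S\subseteq N$. A triplet $t=\tri{A}{B}{C}$ of disjoint sets, with $A,B$ non-empty, has the \emph{semi-elementary imset}
\[
u_t=1_{ABC}+1_C-1_{AC}-1_{BC}.
\]
It is \emph{elementary} if $|A|=|B|=1$. For a distribution $P$ let $m_P(S)=\sum_{i\in S}H(i)-H(S)$. Then $\ip{m_P}{u_t}=I(A;B|C)$, which we also denote by $I_P(t)$.

Kashimura, Sei, Takemura and Tanaka \cite{kstt} studied the \emph{representations} of $u_{\tri{A}{B}{C}}$ as a sum of elementary imsets. The summands come from the set
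\[
\cE_{\tri{A}{B}{C}}=\{u_{\tri{a}{b}{\Gamma}}\mid a\in A,\ b\in B,\ C\subseteq\Gamma\subseteq ABC\setminus ab\},
\]
which generates a face of the cone of all elementary imsets \cite{kstt2}. They proved that one can pass between any two representations by the \emph{two-by-two basic relations}
\begin{equation}\label{eq:2by2}
u_{\tri{a}{b}{\Gamma}}+u_{\tri{a}{b'}{b\Gamma}}=u_{\tri{a}{b'}{\Gamma}}+u_{\tri{a}{b}{b'\Gamma}}
\end{equation}
and their counterparts with $A$ and $B$ exchanged. The numbers $I(a;b|\Gamma)$ are non-negative and obey these relations. Our first theorem says when they obey no other linear law. Call a real linear combination $u$ of elementary imsets \emph{valid} if $\ip{m_P}{u}\ge0$ for all $P$.

\begin{theorem}\label{thm:face}
For a triplet $\tri{A}{B}{C}$ the following are equivalent.
\begin{itemize}
\item[(i)] Every valid element of the span of $\cE_{\tri{A}{B}{C}}$ is a non-negative combination of members of $\cE_{\tri{A}{B}{C}}$.
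\item[(ii)] Every non-negative function on $\cE_{\tri{A}{B}{C}}$ that respects the two-by-two basic relations is a limit of positive multiples of functions $u\mapsto\ip{m_P}{u}$.
\item[(iii)] $|A|=1$, $|B|=1$ or $|A|=|B|=2$.
\end{itemize}
\end{theorem}

The case $|A|=|B|=2$ is the delicate one, because elementary imsets do not prove all inequalities on four variables. For $N=abcd$ put
\begin{align*}
\iota&=u_{\tri{a}{b}{c}}+u_{\tri{a}{b}{d}}+u_{\tri{c}{d}{\emptyset}}-u_{\tri{a}{b}{\emptyset}},\\
\zeta&=\iota+u_{\tri{a}{b}{c}}+u_{\tri{a}{c}{b}}+u_{\tri{b}{c}{a}}.
\end{align*}
Permuting the variables gives six \emph{Ingleton imsets} from $\iota$ and twelve \emph{Zhang--Yeung imsets} from $\zeta$. Zhang and Yeung \cite{zy98} proved that $\zeta$ is valid, although it is not a non-negative combination of elementary imsets. Many further inequalities on four variables are known \cite{dfz}, and no finite list implies them all \cite{mat07}.

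For conditional independence inference the situation turns out to be much simpler. Let $L$ be a set of triplets and $u_L=\sum_{r\in L}u_r$. We call the implication $L\Rightarrow t$ \emph{stable} if there is $\lambda>0$ such that
\[
I_P(t)\le\lambda\sum_{r\in L}I_P(r)\qquad\text{for all }P.
\]
These are exactly the implications that survive small errors in the premises. Indeed, the closure of the set of functions $m_P$ is a cone \cite{zy97}. So if $L\Rightarrow t$ is not stable, we can have $I_P(t)\ge1$ with $\sum_{r\in L}I_P(r)$ arbitrarily small. Our main result determines the stable implications among four variables.

\begin{theorem}\label{thm:main}
Let $|N|=4$. An implication $L\Rightarrow t$ is stable if and only if, for some $\lambda>0$, the vector $\lambda u_L-u_t$ is a non-negative combination of the $24$ elementary imsets and the $12$ Zhang--Yeung imsets.
\end{theorem}

The theorem does not identify the best constant $\lambda$. It says that whenever some constant works, a linear program with $36$ generators finds one.

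The exact implications among four variables were determined by Mat\'u\v{s} and Studen\'y \cite{ms95,mat99}, and Theorem~\ref{thm:main} is the stable counterpart of their classification. Stability is called relaxation by Kenig and Suciu \cite{ks}. Its failure is the essential conditionality of Kaced and Romashchenko \cite{kr}. For the ten minimal conditional Ingleton inequalities, essential conditionality was settled in \cite{kr,stu21,boege}. Those results concern minimal sets of premises, and adding premises can restore stability. One larger set was singled out by G\'omez, Mej\'ia and Montoya \cite{gmm}. Boege and Bouthat \cite{bb} settled that case for regular scalar Gaussians and left it open for discrete variables. Theorem~\ref{thm:main} covers every set of premises. When $|N|$ is unrestricted, validity is undecidable \cite{und1,und2}.

Section~\ref{sec:prelim} introduces coordinates on the face and on four variables. Section~\ref{sec:main} states three propositions and derives both theorems from them. Section~\ref{sec:examples} gives examples. The propositions are proved in Section~\ref{sec:proofs}.

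\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. A set function $m$ is \emph{supermodular} if $\ip{m}{u}\ge0$ for every elementary imset $u$. The same inequality then holds for every semi-elementary imset. We identify two set functions if they agree as functionals on the span of the elementary imsets. This span has dimension $2^{|N|}-|N|-1$.

We first describe the functions in Theorem~\ref{thm:face}(ii). Let $C=\emptyset$, and let $S$ and $T$ range over subsets of $A$ and $B$.

\begin{lemma}\label{lem:f}
A function $\theta$ on $\cE_{\tri{A}{B}{\emptyset}}$ respects the two-by-two basic relations if and only if there is a function $f$ with $f(\emptyset,T)=f(S,\emptyset)=0$ and
\begin{equation}\label{eq:mixed}
\theta(u_{\tri{a}{b}{ST}})=f(aS,bT)-f(S,bT)-f(aS,T)+f(S,T).
\end{equation}
In that case $\theta$ extends to a linear functional, and $f(S,T)=\theta(u_{\tri{S}{T}{\emptyset}})$.
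\end{lemma}

\begin{proof}
Suppose $\theta$ respects the relations. Define $f(S,T)$ as the sum of $\theta$ over a representation of $u_{\tri{S}{T}{\emptyset}}$. By the theorem of \cite{kstt}, the choice of representation does not matter. Orderings $a_1,a_2,\dots$ of $S$ and $b_1,b_2,\dots$ of $T$ give the representation $\sum_{i,j}u_{\tri{a_i}{b_j}{a_1\cdots a_{i-1}b_1\cdots b_{j-1}}}$. Using these with $a$ and $b$ placed last gives \eqref{eq:mixed}.

Conversely, if \eqref{eq:mixed} holds, then $\theta(u)=\ip{m}{u}$ for $m(ST)=f(S,T)$. This gives the remaining assertions.
\end{proof}

For a distribution, $f(S,T)=I(S;T)$.

Now let $N=abcd$. Put $\delta(m)=-\ip{m}{\iota}$ and $\delta(P)=\delta(m_P)$, so that
\begin{equation}\label{eq:delta}
\delta(P)=I(a;b)-I(a;b|c)-I(a;b|d)-I(c;d).
\end{equation}
Let $\cT=\cT_c\cup\cT_d\cup\cT_0$, where
\begin{align*}
\cT_c&=\{\tri{a}{b}{c},\tri{a}{c}{b},\tri{b}{c}{a}\},\\
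\cT_d&=\{\tri{a}{b}{d},\tri{a}{d}{b},\tri{b}{d}{a}\},\\
\cT_0&=\{\tri{c}{d}{\emptyset},\tri{c}{d}{a},\tri{c}{d}{b},\tri{a}{b}{cd}\}.
\end{align*}
Both $\iota+u_{\cT_c}$ and $\iota+u_{\cT_d}$ are Zhang--Yeung imsets. For $r\in\cT$, let $m_r$ be the function $m_P$ of the distribution in Table~\ref{tab:basis}.

\begin{table}[htbp]
\centering
\caption{The variables shown are bits, uniformly distributed subject to the equations modulo $2$. The other variables are constant.}\label{tab:basis}
\medskip
\begin{tabular}{cc|cc|cc}
$r$&equations&$r$&equations&$r$&equations\\\hline
$\tri{a}{b}{c}$&$a=b=d$&$\tri{a}{b}{d}$&$a=b=c$&$\tri{c}{d}{\emptyset}$&$a=b=c=d$\\
$\tri{a}{c}{b}$&$a=c$&$\tri{a}{d}{b}$&$a=d$&$\tri{c}{d}{a}$&$a=c+d$\\
$\tri{b}{c}{a}$&$b=c$&$\tri{b}{d}{a}$&$b=d$&$\tri{c}{d}{b}$&$b=c+d$\\
&&&&$\tri{a}{b}{cd}$&$a+b=c+d$
\end{tabular}
\end{table}

The \emph{V\'amos function} $m_V$ equals $4$ on $N$, $2$ on triples, $1$ on pairs other than $cd$, and $0$ elsewhere. It is supermodular. The following coordinates are those of Mat\'u\v{s} and Csirmaz \cite{mc}.

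\begin{lemma}\label{lem:basis}
Every set function $m$ on $N=abcd$ satisfies
\[
m=\delta(m)\,m_V+\sum_{r\in\cT}\ip{m}{u_r}\,m_r .
\]
\end{lemma}

\begin{proof}
By inspection, $\delta(m_V)=1$, $\ip{m_V}{u_r}=0$ and $\delta(m_r)=0$ for $r\in\cT$. For $r,s\in\cT$, the number $\ip{m_r}{u_s}$ is $1$ if $r=s$ and $0$ otherwise. The span of the elementary imsets has dimension $11$, so $(-\iota,(u_r)_r)$ and $(m_V,(m_r)_r)$ are dual bases.
\end{proof}

It is known that a polymatroid on four elements which satisfies the six Ingleton inequalities is a non-negative combination of entropy functions \cite{ms95,hrsv}. Applying this to $K|S|-m(S)+m(\emptyset)$, with $K$ large, gives the form we need.

\begin{lemma}[\cite{ms95,hrsv}]\label{lem:ingleton}
Let $|N|=4$. A supermodular function that is non-negative on the six Ingleton imsets is a non-negative combination of functions $m_P$.
\end{lemma}

\section{Main results}\label{sec:main}

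The positive part of Theorem~\ref{thm:face} rests on a result for sets of any size. It shows that the mutual informations of single variables and whole sides obey only the evident inequalities.

\begin{proposition}\label{prop:pairwise}
Let $|A|,|B|\ge2$. A real vector $(R,(\alpha_a),(\beta_b),(\gamma_{ab}))$, indexed by $a\in A$ and $b\in B$, is a limit of positive multiples of vectors
\[
\bigl(I(A;B),\,(I(a;B)),\,(I(A;b)),\,(I(a;b))\bigr)
\]
if and only if, for all $a$ and $b$, the four numbers
\begin{equation}\label{eq:four}
\gamma_{ab},\qquad\alpha_a-\gamma_{ab},\qquad\beta_b-\gamma_{ab},\qquad R-\alpha_a-\beta_b+\gamma_{ab}
\end{equation}
are non-negative.
\end{proposition}

The negative part rests on an inequality that lies in the next larger face. It is proved by the conditional product argument of Zhang and Yeung \cite{zy98}. Related five-variable inequalities are studied by Csirmaz \cite{csi}.

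\begin{proposition}\label{prop:five}
Every distribution satisfies
\begin{equation}\label{eq:five}
\begin{split}
I(a_1;b_2)\le{}&I(a_2;b_2)+I(a_3;b_1|a_2)+I(a_1;b_1|a_3)\\
&+I(a_1;b_2|a_2b_1)+I(a_1a_2;b_2|b_1).
\end{split}
\end{equation}
The corresponding imset is in the span of $\cE_{\tri{a_1a_2a_3}{b_1b_2}{\emptyset}}$, but is not a non-negative combination of its members.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:face}]
We may take $C=\emptyset$. Indeed, an information conditioned on $C$ is an average over the values of $C$, and $C$ may be constant.

Let $\mathcal C$ be the cone of non-negative functions in (ii). By Lemma~\ref{lem:f}, it is dual to the cone generated by $\cE_{\tri{A}{B}{\emptyset}}$. Let $\mathcal D\subseteq\mathcal C$ be the set of limits in (ii). Informations add under independent products of distributions, so $\mathcal D$ is a closed convex cone. Its dual consists of the valid elements of the span. Hence (i) and (ii) both say that $\mathcal C=\mathcal D$.

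Suppose $A=\{a\}$. Then $\mathcal C$ consists of the increasing functions $f(a,\cdot)$ that vanish at $\emptyset$. It is generated by the indicators of upward closed families $\mathcal U$ of non-empty subsets of $B$. These are realized by standard secret sharing \cite{bl}. Let $a$ be a uniform bit. Independently for each $T\in\mathcal U$, give the members of $T$ uniform bits with sum $a$ modulo $2$. Then $I(a;T)$ is the indicator of $\mathcal U$. The case $|B|=1$ is symmetric.

If $|A|=|B|=2$, the sixteen numbers \eqref{eq:mixed} are the sixteen numbers \eqref{eq:four}. So $\mathcal C=\mathcal D$ by Proposition~\ref{prop:pairwise}.

In the remaining cases we may assume $|A|\ge3$ and $|B|\ge2$. Proposition~\ref{prop:five} gives a function $f$ for $a_1a_2a_3$ and $b_1b_2$ that has non-negative differences \eqref{eq:mixed} and violates \eqref{eq:five}. Then $f(S\cap a_1a_2a_3,T\cap b_1b_2)$ defines an element of $\mathcal C\setminus\mathcal D$.
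\end{proof}

Eight of the ten triplets in $\cT$ belong to the face of $\tri{ac}{bd}{\emptyset}$. The exceptions are $\tri{a}{c}{b}\in\cT_c$ and $\tri{b}{d}{a}\in\cT_d$. So Theorem~\ref{thm:face} implies that $m_V$ can be approached by distributions if these two coordinates are ignored. The same holds for every choice of one coordinate from $\cT_c$ and one from $\cT_d$.

\begin{proposition}\label{prop:key}
For every $s\in\cT_c$ and $s'\in\cT_d$, there is a sequence of distributions $P_n$ on $abcd$ such that $\delta(P_n)>0$ and
\[
I_{P_n}(r)/\delta(P_n)\to0\qquad\text{for all }r\in\cT\setminus\{s,s'\}.
\]
\end{proposition}

Together with the Zhang--Yeung inequality, this says exactly which terms of $\cT$ can repair the Ingleton inequality.

\begin{corollary}\label{cor:support}
Let $L\subseteq\cT$. Then $\iota+\lambda u_L$ is valid for some $\lambda>0$ if and only if $L\supseteq\cT_c$ or $L\supseteq\cT_d$.
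\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All $36$ imsets are valid, which proves sufficiency. Let $\mathcal K$ be the cone they generate, and suppose $\lambda u_L-u_t\notin\mathcal K$ for every $\lambda>0$. The dual cone of $\mathcal K$ has finitely many generators, and they are supermodular. One of them, say $m$, satisfies
\begin{equation}\label{eq:witness}
\ip{m}{u_L}=0,\qquad\ip{m}{u_t}>0.
\end{equation}
Otherwise $\lambda u_L-u_t$ would be non-negative on all generators for large $\lambda$.

Suppose $m$ is non-negative on the six Ingleton imsets. By Lemma~\ref{lem:ingleton}, some $m_P$ satisfies \eqref{eq:witness}, so the implication is not stable.

Otherwise we relabel the variables so that $\delta(m)>0$. In Lemma~\ref{lem:basis} all coefficients are then non-negative, and all eleven functions are supermodular. So each function with a positive coefficient vanishes on $u_L$, and one of them is positive on $u_t$. If that one is some $m_r$, Table~\ref{tab:basis} gives a counterexample. We may therefore assume $\ip{m_V}{u_t}>0$.

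Since $m$ is non-negative on $\iota+u_{\cT_c}$ and $\iota+u_{\cT_d}$, there are $s\in\cT_c$ and $s'\in\cT_d$ with positive coefficients. Thus $m_V$, $m_s$ and $m_{s'}$ all vanish on $u_L$. Take $P_n$ from Proposition~\ref{prop:key} and apply Lemma~\ref{lem:basis} to $m_{P_n}$. We obtain
\[
\ip{m_{P_n}}{u_L}=\sum_{r\in\cT\setminus\{s,s'\}}I_{P_n}(r)\ip{m_r}{u_L}=o(\delta(P_n)),
\]
whereas $I_{P_n}(t)\ge\delta(P_n)\ip{m_V}{u_t}$. Hence $L\Rightarrow t$ is not stable.
\end{proof}

The quantity $\delta$ and the set $\cT$ are invariant under $a\leftrightarrow b$ and under $c\leftrightarrow d$. These symmetries split the nine pairs $\{s,s'\}$ into the four types of Table~\ref{tab:types}. Each type has its own construction. In all four, $\delta$ is at least $(1-o(1))\log n$, the eight controlled informations are $o(\log n)$, and the two ignored informations are allowed to be far larger.

\begin{table}[htbp]
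\centering
\caption{The four types of pairs $\{s,s'\}$}\label{tab:types}
\medskip
\begin{tabular}{cccl}
type&representative&pairs&construction\\\hline
I&$\tri{a}{c}{b},\ \tri{b}{d}{a}$&2&set disjointness\\
II&$\tri{a}{c}{b},\ \tri{a}{d}{b}$&2&two lists with a common entry\\
III&$\tri{a}{b}{c},\ \tri{a}{d}{b}$&4&a family of padded lists\\
IV&$\tri{a}{b}{c},\ \tri{a}{b}{d}$&1&one resampled coordinate
\end{tabular}
\end{table}

\section{Some examples}\label{sec:examples}

First consider the implication
\[
\tri{c}{d}{ab},\ \tri{a}{b}{\emptyset},\ \tri{a}{b}{c},\ \tri{a}{b}{d}\ \Rightarrow\ \tri{a}{b}{cd}.
\]
It holds for exact conditional independence but cannot be proved by elementary imsets \cite[Example 3.1]{kstt2}. All five triplets belong to the face of $\tri{ac}{bd}{\emptyset}$. By Theorem~\ref{thm:face}, this implication is not stable, and neither is any other implication inside that face which elementary imsets miss. In contrast,
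\[
\tri{a}{b}{c},\ \tri{a}{c}{b},\ \tri{b}{c}{a},\ \tri{a}{b}{d},\ \tri{c}{d}{\emptyset}\ \Rightarrow\ \tri{a}{b}{\emptyset}
\]
is stable, because $\zeta$ is valid. It fails for $m_V$, so the Zhang--Yeung imsets cannot be omitted from Theorem~\ref{thm:main}.

Next, Corollary~\ref{cor:support} shows that exactly $2^7+2^7-2^4=240$ of the $1024$ subsets $L$ of $\cT$ make $\iota+\lambda u_L$ valid for some $\lambda$. The set considered in \cite{gmm,bb} is
\[
\{\tri{a}{c}{b},\tri{b}{c}{a},\tri{a}{d}{b},\tri{b}{d}{a}\}.
\]
It is not among the $240$, even after all of $\cT_0$ is added.

Finally, Proposition~\ref{prop:pairwise} has an interpretation in terms of Bell inequalities. After division by $R>0$, the numbers \eqref{eq:four} are the outcome probabilities of a no-signalling box with settings $a,b$ and binary outcomes. The proposition says that every such box is a limit of normalized informations. For $A=ac$ and $B=bd$, the inequality $\ip{m}{\iota}\ge0$ becomes the Clauser--Horne inequality \cite{ch}
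\[
\gamma_{ab}+\gamma_{ad}+\gamma_{cb}-\gamma_{cd}\le\alpha_a+\beta_b,
\]
and $m_V$ becomes the box of Popescu and Rohrlich \cite{pr}.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:pairwise}]
For a distribution, the numbers \eqref{eq:four} are $I(a;b)$, $I(a;B\setminus b\,|\,b)$, $I(A\setminus a;b\,|\,a)$ and $I(A\setminus a;B\setminus b\,|\,ab)$. This proves necessity. The four numbers sum to $R$, and the limits form a closed convex cone. So it suffices to realize the vertices of the polytope given by $R=2$ and
\[
\max(0,\alpha_a+\beta_b-2)\le\gamma_{ab}\le\min(\alpha_a,\beta_b),\qquad0\le\alpha_a,\beta_b\le2.
\]

These vertices are integral (cf.\ \cite{padberg}). Indeed, at a vertex each $\gamma_{ab}$ equals one of its bounds. Add $\eta$ to all $\alpha_a,\beta_b$ in $(0,1)$, subtract $\eta$ from all those in $(1,2)$, and keep each $\gamma_{ab}$ on its bound. This preserves the ties $\alpha_a=\beta_b$ and $\alpha_a+\beta_b=2$, so the point moves along a segment in the polytope for small $|\eta|$. At a vertex the segment must be a point, so all $\alpha_a,\beta_b$ lie in $\{0,1,2\}$. The two bounds on $\gamma_{ab}$ then coincide unless $\alpha_a=\beta_b=1$, in which case $\gamma_{ab}\in\{0,1\}$.

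Fix a vertex and put $Z=\{(a,b)\mid\alpha_a=\beta_b=1,\ \gamma_{ab}=0\}$. We use a variant of the hard distribution for set disjointness \cite{razborov}. Let $\kappa$ be uniform on $\ZZ_n$. Given $\kappa$, let $U_e,V_e$ ($e\in Z$) be independent uniform subsets of $\ZZ_n\setminus\{\kappa\}$. Put
\[
h=\sum_{e\in Z}\ \sum_{g\in U_e\cap V_e}g\ \in\ZZ_n.
\]
Let $\xi$ be uniform on $\ZZ_n$ and independent of these data, and let $\xi'=h-\xi$.

Write $U=(\kappa,(U_e)_e)$ and $V=(\kappa,(V_e)_e)$. Let $U^a$ be the family $(U_e)_e$ with $\kappa$ inserted into each set whose index has first entry $a$. Define $V^b$ in the same way, using the second entry. Let the variable $a$ be a constant, $(U^a,\xi)$ or $(U,\xi)$, according as $\alpha_a$ is $0$, $1$ or $2$. Define $b$ similarly from $V^b$, $V$ and $\xi'$.

In addition, encode $(U,\xi)$ in a finite abelian group and give the members of $A$ uniform shares with this sum. Do the same, independently, for $(V,\xi')$ and $B$. Since $|A|,|B|\ge2$, a single share is independent noise. For the informations in the proposition we may therefore ignore the shares and treat $A$ as $(U,\xi)$ and $B$ as $(V,\xi')$.

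Let $U'$ be $U$ or some $U^a$, and let $V'$ be $V$ or some $V^b$. Each of $\xi,\xi'$ is uniform and independent of $(U,V)$, and their sum is $h$. Hence
\begin{equation}\label{eq:mask}
I(U'\xi;V'\xi')=I(U';V')+\log n-H(h|U'V').
\end{equation}
A subset of $\ZZ_n$ has entropy at most $n$. Given $\kappa$, the sets in $U^a$ and $V^b$ are independent, with entropy $n-1$ each. So
\begin{equation}\label{eq:hidden}
I(\kappa;U^aV^b)\le2|Z|.
\end{equation}
Also $U$ and $V$ are conditionally independent given $\kappa$. Therefore $I(U;V)=\log n$, and $I(U';V')\le2|Z|$ in all other cases.

The pair $(U',V')$ determines every $U_e\cap V_e$, and hence $h$, unless it is $(U^a,V^b)$ with $(a,b)\in Z$. In that case exactly one intersection gains the element $\kappa$, so the pair determines $h+\kappa$. Then \eqref{eq:hidden} gives
\[
H(h|U^aV^b)=H(\kappa|U^aV^b)\ge\log n-2|Z|.
\]
Up to a bounded error, \eqref{eq:mask} thus equals $2\log n$ for $(U,V)$, equals $0$ for $(U^a,V^b)$ with $(a,b)\in Z$, and equals $\log n$ otherwise. Dividing by $\log n$ and letting $n\to\infty$ gives the vertex.
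\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
No term of \eqref{eq:five} involves both $a_3$ and $b_2$. We may therefore make $a_3$ and $b_2$ conditionally independent given $a_1a_2b_1$, keeping the marginals on $a_1a_2a_3b_1$ and $a_1a_2b_1b_2$. Then
\begin{align*}
I(a_1;b_2)&\le I(a_2;b_2)+I(a_3;b_2|a_2)+I(a_1;b_2|a_3),\\
I(a_3;b_2|a_2)&\le I(a_3;b_1|a_2)+I(a_1a_3;b_2|a_2b_1)=I(a_3;b_1|a_2)+I(a_1;b_2|a_2b_1),\\
I(a_1;b_2|a_3)&\le I(a_1;b_1|a_3)+I(a_1a_2a_3;b_2|b_1)=I(a_1;b_1|a_3)+I(a_1a_2;b_2|b_1).
\end{align*}
The inequalities follow from the chain rule, and the equalities from the conditional independence. Adding them gives \eqref{eq:five}.

Every term of \eqref{eq:five} corresponds to a sum of members of $\cE_{\tri{a_1a_2a_3}{b_1b_2}{\emptyset}}$. Define $f$ by
\[
\begin{array}{c|ccccccc}
S&a_1&a_2&a_3&a_1a_2&a_1a_3&a_2a_3&a_1a_2a_3\\\hline
f(S,b_1)&1&1&1&2&1&1&2\\
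f(S,b_2)&1&0&1&1&1&1&1\\
f(S,b_1b_2)&1&1&2&2&2&2&3
\end{array}
\]
The first two rows are non-negative and increasing in $S$, and so is the third row minus either of them. Hence all differences \eqref{eq:mixed} are non-negative. The resulting functional equals $1$ on the left side of \eqref{eq:five} and $0$ on each term of the right side.
\end{proof}

For Proposition~\ref{prop:key} we need two tools. The first is the graph of Ruzsa and Szemer\'edi \cite{rs}. Let $n$ be a large prime. By Behrend's theorem \cite{behrend}, there is a set $D\subseteq\{1,\dots,(n-1)/2\}$ with no non-trivial three-term arithmetic progression such that
\[
k=|D|,\qquad\varepsilon=\log(n/k)=O(\sqrt{\log n}).
\]
We regard $D$ as a subset of $\ZZ_n$, where it still has no such progression. Call $(x,y,z)\in\ZZ_n^3$ a \emph{line} if $y-x=z-y\in D$. Write $2D=\{2g\mid g\in D\}$ and
\[
X_y=y-D,\qquad X'_z=z-2D,\qquad Y_z=z-D.
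\]

\begin{lemma}\label{lem:rs}
If $(x,y,z)$ is a line, then
\begin{itemize}
\item[(i)] $X_y\cap X'_z=\{x\}$;
\item[(ii)] $x\notin X_{y'}$ for every $y'\in Y_z\setminus\{y\}$.
\end{itemize}
For a uniformly random line, each coordinate is uniform on $\ZZ_n$, and
\[
I(x;y)=I(y;z)=I(x;z)=\varepsilon.
\]
\end{lemma}

\begin{proof}
Since $D$ has no progression, any triple with $y-x\in D$, $z-y\in D$ and $z-x\in2D$ is a line. Any two coordinates of a line determine the third. These facts give (i) and (ii). There are $nk$ lines, and each value of a coordinate occurs in $k$ of them. So each mutual information is $2\log n-\log(nk)$.
\end{proof}

The second tool measures how well a list hides one of its entries.

\begin{lemma}\label{lem:list}
Let $W=(W_1,\dots,W_M)$ have independent entries, uniform on a finite set $\Omega$. Let $J$ be an independent uniform index. Then
\[
\log\frac{|\Omega|}{M}\le I(W_J;W)\le\log\Bigl(1+\frac{|\Omega|}{M}\Bigr).
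\]
\end{lemma}

\begin{proof}
Let $\nu$ be the number of entries equal to $W_J$. Then $I(W_J;W)=\EE\log(|\Omega|\nu/M)$. Now use $\nu\ge1$, $\EE\nu\le1+M/|\Omega|$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
It suffices to treat the representatives in Table~\ref{tab:types}. In each case we show that $\delta\ge(1-o(1))\log n$ and that the eight other informations are $o(\log n)$.

\medskip\noindent\emph{Type I: $s=\tri{a}{c}{b}$, $s'=\tri{b}{d}{a}$.}
Use the construction for Proposition~\ref{prop:pairwise} with $A=ac$ and $B=bd$. Take $R=2$, all $\alpha$'s and $\beta$'s equal to $1$, $\gamma_{ab}=\gamma_{ad}=\gamma_{cb}=1$ and $\gamma_{cd}=0$. After division by $\log n$, the informations
\[
I(a;b|c),\ I(b;c|a),\ I(c;d|a),\ I(a;b|d),\ I(a;d|b),\ I(c;d|b),\ I(c;d),\ I(a;b|cd)
\]
tend respectively to $\beta_b-\gamma_{cb}$, $\beta_b-\gamma_{ab}$, $\beta_d-\gamma_{ad}$, $\alpha_a-\gamma_{ad}$, $\alpha_a-\gamma_{ab}$, $\alpha_c-\gamma_{cb}$, $\gamma_{cd}$ and $R-\alpha_c-\beta_d+\gamma_{cd}$. All eight limits are $0$. By \eqref{eq:delta}, $\delta/\log n\to1$.

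\medskip
In the remaining types, $(x,y,z)$ is a uniformly random line. In Types II and III, $\Omega$ is a set of size $k^2$, and $\varphi:\ZZ_n\to\Omega$ is a uniformly random function, independent of the line. Lemma~\ref{lem:list} gives
\begin{equation}\label{eq:phi}
\log k-\varepsilon\le I(\varphi(x);\varphi)\le\log k+1.
\end{equation}

\medskip\noindent\emph{Type II: $s=\tri{a}{c}{b}$, $s'=\tri{a}{d}{b}$.}
Let $a=\varphi$ and $b=\varphi(x)$. Let $c$ be the list of the $k$ values of $\varphi$ on $X_y$, and $d$ the list of its $k$ values on $X'_z$. Each list is put in an independent uniformly random order, and the arguments are not recorded.

Given $a$, the variables $b,c,d$ are obtained from $x,y,z$ respectively, using independent randomness. Hence
\[
I(b;c|a),\ I(b;d|a),\ I(c;d|a)\le\varepsilon.
\]
Since $b$ is uniform on $\Omega$ and is an entry of both lists, $I(b;c)\ge\log k$ and $I(b;d)\ge\log k$. By \eqref{eq:phi},
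\[
I(a;b|c)=I(a;b)+I(b;c|a)-I(b;c)\le\varepsilon+1,
\]
and likewise $I(a;b|d)\le\varepsilon+1$.

By Lemma~\ref{lem:rs}(i), the entries of $c$ and $d$ are independent and uniform, except that $c_i=d_j=b$ at a uniformly random pair $(i,j)$. Let $\nu(c,d)$ count the pairs $(i',j')$ with $c_{i'}=d_{j'}$. Since $|\Omega|=k^2$, the probability of $(c,d)$ is $\nu(c,d)|\Omega|^{-2k}$, and $\EE\nu\le2$. Each list alone is uniform. Therefore
\[
I(c;d)=\EE\log\nu\le1,\qquad I(a;b|cd)\le H(b|cd)\le\EE\log\nu\le1.
\]
As $I(b;cd)\le2\log k$, we also have
\[
I(c;d|b)=I(c;d)+I(b;cd)-I(b;c)-I(b;d)\le1.
\]
This bounds all eight informations. By \eqref{eq:delta} and \eqref{eq:phi}, $\delta\ge\log k-3\varepsilon-3$.

\medskip\noindent\emph{Type III: $s=\tri{a}{b}{c}$, $s'=\tri{a}{d}{b}$.}
For each $y'\in\ZZ_n$ form a list $\ell_{y'}$ of length $2k$. It consists of the $k$ values of $\varphi$ on $X_{y'}$ and $k$ fresh uniform elements of $\Omega$, in a uniformly random order. All these choices are independent of each other, of $\varphi$ and of the line. Let $a$ consist of $\varphi$, the fresh elements and the orders. Put
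\[
b=(y,\ell_y),\qquad c=\varphi(x),\qquad d=\bigl(z,(\ell_{y'})_{y'\in Y_z}\bigr).
\]
Given $a$, the variables $b,c,d$ are functions of $y,x,z$ respectively. Hence
\[
I(b;c|a),\ I(b;d|a),\ I(c;d|a)\le\varepsilon.
\]
Given $d$, the variable $b$ is equivalent to $y$, and $y$ is uniform on $Y_z$ even when $a$ is known. So $I(a;b|d)=0$ and $H(b|d)=\log k$. Since $c$ is an entry of $\ell_y$, we have $I(b;c)\ge\log k-1$. Also $I(a;c)=I(\varphi;\varphi(x))$. By \eqref{eq:phi},
\[
I(a;c|b)=I(a;c)+I(b;c|a)-I(b;c)\le\varepsilon+2.
\]

We next show that $d$ hides $c$. For $y'\in Y_z$, the triple $(2y'-z,y',z)$ is a line. Call a position of $\ell_{y'}$ \emph{private} if it was filled with a fresh element or with the value of $\varphi$ at $2y'-z$. By Lemma~\ref{lem:rs}(ii), the argument $2y'-z$ is used in no other list of $d$. Let $\Theta$ consist of $z$, the sets of private positions in the lists of $d$, and the entries at the other positions of these lists.

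Given $\Theta$, the $k(k+1)$ private entries are independent and uniform. The variable $c$ is the entry at a uniformly random private position, chosen independently of the entries. Given $y$ as well, this position is uniform among the $k+1$ private positions of $\ell_y$. In particular $c$ is independent of $(\Theta,y)$. Now $d$ is a function of $\Theta$ and the private entries, and $b$ is a function of $(y,d)$. So Lemma~\ref{lem:list} gives
\[
I(c;d)\le\log\Bigl(1+\frac{k^2}{k(k+1)}\Bigr)\le1,\qquad
I(c;bd)\le\log\Bigl(1+\frac{k^2}{k+1}\Bigr)\le\log k+1.
\]
It follows that $I(c;d|b)=I(c;bd)-I(c;b)\le2$, and
\[
I(a;b|cd)\le H(b|cd)=H(b|d)-I(c;bd)+I(c;d)\le\log k-(\log k-1)+1=2.
\]
This bounds all eight informations. The identity
\begin{equation}\label{eq:swap}
I(a;b)-I(a;b|c)=I(a;c)-I(a;c|b)
\end{equation}
is an instance of \eqref{eq:2by2}. Together with \eqref{eq:delta} and \eqref{eq:phi}, it gives
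\[
\delta=I(a;c)-I(a;c|b)-I(a;b|d)-I(c;d)\ge\log k-2\varepsilon-3.
\]

\medskip\noindent\emph{Type IV: $s=\tri{a}{b}{c}$, $s'=\tri{a}{b}{d}$.}
Put $q=n-2k+1$. Let $p$ be a uniformly random polynomial of degree less than $q$ over the field $\ZZ_n$. Let $\omega:\ZZ_n\to\ZZ_n$ be a uniformly random function. Take $p$, $\omega$ and the line to be independent. Obtain $\omega'$ from $\omega$ by replacing $\omega(x)$ with an independent uniform value. Put
\[
a=(p,\omega),\qquad b=(p,\omega'),\qquad
c=\bigl(y,(\omega+p)|_{\ZZ_n\setminus X_y}\bigr),\qquad
d=\bigl(z,\omega|_{\ZZ_n\setminus X'_z}\bigr).
\]
Since $x\in X_y\cap X'_z$, neither $c$ nor $d$ uses $\omega(x)$. So the distribution is invariant under $a\leftrightarrow b$. Given $a$, the variable $b$ is obtained from $x$ and independent randomness, while $c$ and $d$ are equivalent to $y$ and $z$. Hence
\[
I(b;c|a),\ I(b;d|a),\ I(c;d|a),\ I(a;c|b),\ I(a;d|b),\ I(c;d|b)\le\varepsilon.
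\]

By Lemma~\ref{lem:rs}(i), exactly $q$ points lie outside $X_y\cup X'_z$. These are the points seen by both $c$ and $d$. The values of $p$ at these points are independent and uniform, and they determine $p$. Thus, given $(y,z)$, the two vectors in $c$ and $d$ are independent and uniform. It follows that $I(c;d)=I(y;z)=\varepsilon$. Moreover, $(c,d)$ determines $x$, $p$ and all values of $\omega$ except $\omega(x)$. The values $\omega(x)$ and $\omega'(x)$ remain independent given $(c,d)$, so $I(a;b|cd)=0$.

It remains to estimate $\delta$. We have $I(a;c)=I(a;d)=(n-k)\log n$. Given $a$, with probability $1-1/n$ the variable $b$ differs from $a$, and it is then uniform on $n(n-1)$ values. Hence $H(b|a)\ge2\log n-o(1)$, and
\[
I(a;b)\le(n+q-2)\log n+o(1)=(2n-2k-1)\log n+o(1).
\]
Using \eqref{eq:swap} and its analogue for $d$ in \eqref{eq:delta}, we conclude that
\begin{align*}
\delta&=I(a;c)+I(a;d)-I(a;b)-I(a;c|b)-I(a;d|b)-I(c;d)\\
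&\ge\log n-3\varepsilon-o(1).
\end{align*}
Since $\varepsilon=o(\log n)$ and $\log k=\log n-\varepsilon$, all four constructions have the required properties.
\end{proof}

\end{document}
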